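\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\prob}{\mathbf P}
\newcommand{\e}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Convergence and efficiency of the online EM algorithm for hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online expectation-maximization (EM) algorithm of Mongillo and Den\`eve and of Capp\'e updates the parameters of a hidden Markov model after every observation. Capp\'e left its convergence open, and later theory treats a modification that freezes the parameters on blocks of growing length. We prove that the original recursion converges almost surely to the fixed points of the limiting EM map. The result covers uniformly mixing exponential family models on general state spaces, and allows misspecified data and a constrained maximization step. At a nondegenerate local maximum, the averaged iterates satisfy the same first-order expansion as the maximum likelihood estimator. They are therefore asymptotically efficient when the model is correct. The proof identifies online EM as a forward propagation algorithm in the sense of Wang and Sirignano: after centering and rescaling, its auxiliary function is a tangent process for the filter. We solve the Poisson equation for the filter and this tangent process, and use the solution to control the fluctuations of the algorithm around the EM direction.
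\end{abstract}

\section{Introduction}

Consider a hidden Markov model (HMM) with unobserved states $X_n\in\mathsf X$ and observations $Y_n\in\mathsf Y$. Given $X_{n-1}=x$, the model assigns to $(X_n,Y_n)$ the density
\begin{equation}\label{model}
q_\theta(x,x')g_\theta(x',y)=L_{\eta(\theta)}(x,x',y),\qquad
L_\eta=\exp\{s_0+\ip{\eta}{s}\}.
\end{equation}
Here $\theta\in\Theta\subset\R^d$, the measurable function $s(x,x',y)\in\R^p$ is the sufficient statistic, and $s_0(x,x',y)$ is measurable and real. Normalizing constants are included among the coordinates of $\eta(\theta)$. Densities on $\mathsf X$ are taken with respect to a probability measure $\nu$, and we write $\phi f=\int f\phi\,d\nu$. Set
\begin{equation}\label{Z}
Z_n(\phi,\eta;y_{1:n})=\int\phi(x_0)\prod_{k=1}^nL_\eta(x_{k-1},x_k,y_k)\,\nu^{\otimes(n+1)}(dx_{0:n}).
\end{equation}
With initial density $\phi_0$, the log-likelihood is $\ell_n(\theta)=\log Z_n(\phi_0,\eta(\theta);Y_{1:n})$. The task is to maximize
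\begin{equation}\label{objective}
\ell(\theta)=\lim_{n\to\infty}\frac1n\e\,\ell_n(\theta)
\end{equation}
from one stationary stream of observations, without storing them.

\subsection{Existing methods for likelihood estimation in HMMs}

Batch EM alternates two steps. The E-step computes the conditional mean of $n^{-1}\sum_k s(X_{k-1},X_k,Y_k)$ given the data, which equals $n^{-1}\nabla_\eta\log Z_n$. The M-step turns this statistic into a new parameter. The large-sample E-step and the M-step are
\begin{equation}\label{EM}
\bar S(\theta)=\lim_{n\to\infty}\frac1n\e\,\nabla_\eta\log Z_n(\phi_0,\eta(\theta);Y_{1:n}),\qquad
\bar\theta(S)=\operatorname*{argmax}_{\theta\in\Theta}\ip{\eta(\theta)}{S}.
\end{equation}
Each batch iteration needs a pass through all the data. Block online EM \cite{LF} approximates $\bar S(\theta)$ on successive blocks, holding $\theta$ fixed on each. The block lengths tend to infinity, so updates become arbitrarily rare. Recursive maximum likelihood \cite{LM,T,TD} updates at every step, but replaces the M-step by a gradient step, which depends on the parametrization.

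\subsection{The Online EM Algorithm}

Fix $\theta_0\in\Theta$, step sizes $\gamma_n$ with $\gamma_1=1$, and a burn-in length $N\ge1$. Let $\phi_0$ be a positive density, which may depend on $Y_0$, and let $\rho_0=0$, $S_0=0$. The algorithm of \cite{C,MD} is
\begin{equation}\label{algo}
\begin{aligned}
\phi_{n+1}(x')&\propto\int\phi_n(x)L_{\eta(\theta_n)}(x,x',Y_{n+1})\,\nu(dx),\\
B_{n+1}(x',dx)&\propto\phi_n(x)L_{\eta(\theta_n)}(x,x',Y_{n+1})\,\nu(dx),\\
\rho_{n+1}(x')&=\int\big\{\gamma_{n+1}s(x,x',Y_{n+1})+(1-\gamma_{n+1})\rho_n(x)\big\}B_{n+1}(x',dx),\\
S_{n+1}&=\phi_{n+1}\rho_{n+1},
\end{aligned}
\end{equation}
with $\theta_n=\theta_0$ for $n<N$ and $\theta_n=\bar\theta(S_n)$ for $n\ge N$. The filter $\phi_{n+1}$ and the backward kernel $B_{n+1}$ are normalized to have mass one.

The function $\rho_n$ does not fit the usual division of a stochastic approximation into slow and fast variables. It receives new information at rate $\gamma_n$, but a random kernel far from the identity acts on it at every step. To separate the two effects, define
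\begin{equation}\label{tau}
\tau_n=\Big(\frac1{\gamma_{n+1}}-1\Big)(\rho_n-S_n),\qquad
\lambda_n=\gamma_n\Big(\frac1{\gamma_{n+1}}-1\Big).
\end{equation}
Write $B[s+\tau](x')=\int\{s(x,x',y)+\tau(x)\}B(x',dx)$, where $y$ is the current observation. The third line of \eqref{algo} becomes $\rho_{n+1}=(1-\gamma_{n+1})S_n+\gamma_{n+1}B_{n+1}[s+\tau_n]$. Therefore
\begin{equation}\label{forward}
\begin{aligned}
H_{n+1}&:=\phi_{n+1}B_{n+1}[s+\tau_n],\\
S_{n+1}&=S_n+\gamma_{n+1}(H_{n+1}-S_n),\\
\tau_{n+1}&=\lambda_{n+1}\big(B_{n+1}[s+\tau_n]-H_{n+1}\big).
\end{aligned}
\end{equation}
If $\eta$ is constant and $\lambda_n=1$, the last line is the recursion for $\nabla_\eta\log\phi_n$, and $H_{n+1}$ is the $\eta$-gradient of the log-likelihood increment. For the usual step sizes, $1-\gamma_n\le\lambda_n\le1$. Thus online EM, although it computes no derivatives explicitly, propagates a tangent process along a moving parameter.

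This is the structure of the online forward propagation algorithm of Wang and Sirignano \cite{WS} for stochastic differential equations. A tangent process has no noise of its own, so the pair of state and tangent is degenerate. They solve its Poisson equation by writing the expected update as a parameter derivative of an expectation for the state alone, plus a term linear in the initial tangent. We apply this idea to the filter. Linearity in the tangent also lets us absorb the factor $\lambda_n$.

\subsection{Contributions of this Paper}

Under Assumption \ref{ass} we prove three results for \eqref{algo}.
\begin{itemize}
\item From any initial value, $\ell(\theta_n)$ converges and $\theta_n$ approaches the fixed points of $\bar\theta\circ\bar S$, almost surely. Fixed points may lie on the boundary of $\Theta$, and no condition is imposed on the critical values of $\ell$.
\item For analytic models, including the online Baum--Welch algorithm, and $\gamma_n=n^{-a}$ with $a>2/3$, the iterates converge to one point even when the fixed points form a continuum.
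\item At a nondegenerate local maximum, the averaged iterates have an almost sure linear expansion in the score. This gives a central limit theorem, with the inverse Fisher information as covariance when the model is correct.
\end{itemize}
As with batch EM, the limit need not be a global maximizer.

\subsection{Literature Review}

For independent observations, Capp\'e and Moulines \cite{CM} proved convergence of online EM under a stability hypothesis, and efficiency after averaging. The recursion \eqref{algo} was introduced for finite alphabets in \cite{MD} and for exponential families in \cite{C}. Capp\'e identified the limiting EM map and the limit of $\rho_n$ at a frozen parameter. He observed numerically that the averaged estimator performs like maximum likelihood, and left convergence open. Particle versions are described in \cite{DDS,K}.

The closest convergence theorem is that of Le Corff and Fort \cite{LF}. It concerns the block algorithm, and it assumes that the likelihood values at the fixed points form a set with empty interior. They also obtain rates for an averaged version. Convergence of recursive maximum likelihood was proved in \cite{LM,T}, and its particle version was analyzed in \cite{TD}. These results do not cover \eqref{algo}. We know of no earlier proof of its convergence or efficiency.

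Several of our tools are established ones. At a fixed parameter, the relation between forward smoothing and the tangent filter is classical, as is geometric forgetting of the filter; see \cite{CMR}. Martingale decompositions by Poisson equations go back to \cite{G} and, in stochastic approximation, to the work presented in \cite{BMP}. Our ascent argument averages minorants of the objective, as in \cite{NH,M}. The use of a \L ojasiewicz inequality follows \cite{T}, and the averaging argument follows \cite{PJ}.

\subsection{Organization of Paper}

Section \ref{main} states the assumptions and the two theorems, which are proved in Sections \ref{proof1} and \ref{proof2}. Section \ref{examples} verifies the assumptions for standard models. The estimates for the filter and the Poisson equation are proved in the appendices.

\section{Main Result}\label{main}

Let $(Y_n)_{n\in\mathbb Z}$ be a stationary process in a Polish space $\mathsf Y$. It need not be generated by the model. Let $\mathcal F_n=\sigma(Y_k:k\le n)$. We write $\e_n$ for integration against a regular conditional law of the future given $\mathcal F_n$, using the same kernel for every $n$. Let $\beta_{n,l}\in[0,1]$ be the total variation distance between the conditional and unconditional laws of $(Y_k)_{k\ge n+l}$. Then $\beta(l)=\e\beta_{n,l}$ is the $\beta$-mixing coefficient.

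\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(1)] There is a measurable $M:\mathsf Y\to[1,\infty)$ with $|s_0(x,x',y)|+|s(x,x',y)|\le M(y)$. The oscillations of $s_0$ and $s$ in their first argument are bounded uniformly in $(x',y)$.
\item[(2)] For every $r>0$, $\e M(Y_0)^r<\infty$ and $\beta(l)=O(l^{-r})$.
\item[(3)] The set $\Theta$ is compact and $\eta$ is $C^3$ near $\Theta$. There is a finite, possibly empty, set $\mathcal U\subset\R^p$ whose elements satisfy
\[
\ip us\ge0,\qquad \e\iint\ip{u}{s(x,x',Y_0)}\,\nu(dx)\nu(dx')>0,
\]
such that the maximizer $\bar\theta(S)$ is unique and locally Lipschitz on
\[
\mathcal S=\{S\in\R^p:\ip uS>0\text{ for all }u\in\mathcal U\}.
\]
Outside $\mathcal S$, $\bar\theta$ is any measurable map into $\Theta$.
\item[(4)] We have $\gamma_1=1$, $0\le\gamma_{n+1}^{-1}-\gamma_n^{-1}\le1$, and $\sum_n\gamma_n^2<\infty$.
\end{itemize}
\end{assumption}

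Condition (1) plays the role of the lower bound on the transition density in \cite{C,LF}. In examples, the functionals in (3) are expected counts, such as the denominators in the M-step. Condition (4) holds for $\gamma_n=n^{-a}$ with $1/2<a\le1$. It implies
\begin{equation}\label{steps}
n^{-1}\le\gamma_n\le Cn^{-1/2},\qquad \gamma_{n+1}\le\gamma_n\le2\gamma_{n+1},\qquad 1-\gamma_n\le\lambda_n\le1.
\end{equation}

Proposition \ref{filter} shows that the limits in \eqref{objective} and \eqref{EM} exist, and that $\nabla\ell(\theta)=\nabla\eta(\theta)^\top\bar S(\theta)$. Define the set of fixed points
\[
\mathcal E=\{\theta\in\Theta:\bar\theta(\bar S(\theta))=\theta\}.
\]
Lemma \ref{stable} shows that $\bar S(\Theta)\subset\mathcal S$. Hence every point of $\mathcal E$ satisfies the first-order condition for maximizing $\ell$ over $\Theta$. In particular, $\nabla\ell=0$ on $\mathcal E\cap\operatorname{int}\Theta$.

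\begin{theorem}\label{conv}
Under Assumption \ref{ass}, the following hold almost surely.
\begin{itemize}
\item[(i)] The sequence $\ell(\theta_n)$ converges, and
\[
\operatorname{dist}(\theta_n,\mathcal E)\to0,\qquad S_n-\bar S(\theta_n)\to0,\qquad
\sum_n\gamma_n|S_n-\bar S(\theta_n)|^2<\infty.
\]
\item[(ii)] If $\mathcal E$ is finite, then $\theta_n$ converges. It also converges if $\Theta$ is a convex polytope, $\ell$ is real analytic near $\Theta$, and $\gamma_n=n^{-a}$ with $2/3<a\le1$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{clt}
Let Assumption \ref{ass} hold with $\gamma_n=n^{-a}$, $1/2<a<1$. Suppose that $\theta_*\in\mathcal E\cap\operatorname{int}\Theta$ and that $J=-\nabla^2\ell(\theta_*)$ is positive definite. Set $\Omega_*=\{\theta_n\to\theta_*\}$ and $\theta_n^{\rm av}=n^{-1}\sum_{k=1}^n\theta_k$.
\begin{itemize}
\item[(i)] There is a neighborhood of $\theta_*$ such that, for $\theta_0$ in it, $\prob(\Omega_*)\ge1-C_rN^{-r}$ for every $r>0$.
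\item[(ii)] Almost surely on $\Omega_*$, for every $\kappa>0$, $\theta_n-\theta_*=O(n^{-a/2+\kappa})$ and
\begin{equation}\label{expansion}
\theta_n^{\rm av}-\theta_*=\frac1nJ^{-1}\nabla\ell_n(\theta_*)+O\big(n^{-\min(a,\,1-a/2)+\kappa}\big).
\end{equation}
\item[(iii)] The limit $\Gamma=\lim_n n^{-1}\e[\nabla\ell_n(\theta_*)\nabla\ell_n(\theta_*)^\top]$ exists. If $\prob(\Omega_*)>0$, then, conditionally on $\Omega_*$,
\[
\sqrt n\,(\theta_n^{\rm av}-\theta_*)\Rightarrow\mathcal N(0,J^{-1}\Gamma J^{-1}).
\]
\item[(iv)] Suppose the data come from the stationary HMM with parameter $\theta_*$. Suppose also that, for each $x$, the identity stating that \eqref{model} has total mass one can be differentiated twice under the integral at $\theta_*$. Then $\Gamma=J$ is the Fisher information rate, and the limiting covariance is $J^{-1}$.
\end{itemize}
\end{theorem}

The covariance in (iv) is that of the maximum likelihood estimator \cite{BRR}. The bound on the remainder in \eqref{expansion} is smallest at $a=2/3$.

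\section{Proof of Theorem \ref{conv}}\label{proof1}

By \eqref{forward}, the increment of the statistic splits as
\begin{equation}\label{split}
S_{n+1}-S_n=\underbrace{\gamma_{n+1}\big(\bar S(\theta_n)-S_n\big)}_{\text{EM direction}}
+\underbrace{\gamma_{n+1}\varepsilon_{n+1}}_{\text{fluctuation}},\qquad
\varepsilon_{n+1}=H_{n+1}-\bar S(\theta_n).
\end{equation}
The weights $w_{n,k}=\gamma_k\prod_{j=k+1}^n(1-\gamma_j)$, $1\le k\le n$, sum to one. Solving \eqref{split} gives
\begin{equation}\label{hat}
S_n=\hat S_n+e_n,\qquad \hat S_n=\sum_{k=1}^nw_{n,k}\bar S(\theta_{k-1}),\qquad e_n=\sum_{k=1}^nw_{n,k}\varepsilon_k.
\end{equation}
We first bound $e_n$, and then prove an ascent inequality for $\hat S_n$.

Constants $C$ may change from line to line. A sequence of random variables is called \emph{tame} if it is bounded in $L^r$ for every finite $r$, with bounds independent of $\theta_0,\phi_0,N$. The symbol $U_n$ denotes a nonnegative tame sequence, which may also change from line to line. Sums and products of tame sequences are tame. By the Borel--Cantelli lemma, $U_n=O(n^\kappa)$ almost surely for every $\kappa>0$.

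For a scalar or vector function on $\mathsf X$, let $[f]=\operatorname{ess\,sup}_{x,x'}|f(x)-f(x')|$. For positive densities, let $\mathsf h(\phi,\tilde\phi)=[\log(\tilde\phi/\phi)]$. Fix a closed ball $\mathbb B\subset\R^p$ containing the closed unit neighborhood of $\eta(\Theta)$.

A \emph{state} is a triple $z=(\phi,\tau,\eta)$, where $\phi$ is a positive density, $\tau:\mathsf X\to\R^p$ is bounded with $\phi\tau=0$, and $\eta\in\mathbb B$. Given $y$, let $\phi^+$ and $B$ be the updated filter and backward kernel as in \eqref{algo}, and set
\[
H(z;y)=\phi^+B[s+\tau],\qquad \tau^+=B[s+\tau]-H(z;y),\qquad z^+=(\phi^+,\tau^+,\eta).
\]
The state of the algorithm is $z_n=(\phi_n,\tau_n,\eta_n)$, where $\eta_n=\eta(\theta_n)$. In forming $z_n^+$ we use $y=Y_{n+1}$, so that $\tau_{n+1}=\lambda_{n+1}\tau_n^+$.

Finally, let $c_k=\log Z_k-\log Z_{k-1}$, which is unchanged when $\phi$ is multiplied by a constant. Let $\bar c_k(\eta;y_{1:k})=c_k(1,\eta;y_{1:k})$. A \emph{direction} is a pair $b=(f,\zeta)$ with $f$ bounded and real and $\zeta\in\R^p$. We write
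\[
|b|=[f]+|\zeta|,\qquad \partial_bF(\phi,\eta)=\frac{d}{dt}F(\phi e^{tf},\eta+t\zeta)\Big|_{t=0}.
\]

\begin{proposition}\label{filter}
There are $C<\infty$ and $\varrho\in(0,1)$ such that the following hold for all states $z,\tilde z$ and all observations.
\begin{itemize}
\item[(i)] $[\tau^+]\le\varrho[\tau]+2M(y)$ and $|H(z;y)|\le M(y)+[\tau]$.
\item[(ii)] We have
\begin{align*}
\mathsf h(\phi^+,\tilde\phi^+)&\le\varrho\,\mathsf h(\phi,\tilde\phi)+2M(y)|\eta-\tilde\eta|,\\
[\tau^+-\tilde\tau^+]&\le\varrho[\tau-\tilde\tau]+CM(y)(M(y)+[\tau])\big(\mathsf h(\phi,\tilde\phi)+|\eta-\tilde\eta|\big).
\end{align*}
\item[(iii)] Let $1\le m\le k$, $0\le j\le3$, $\Sigma=\sum_{i=1}^kM(y_i)$, and $|b_1|,\dots,|b_j|\le1$. Then
\[
\big|\partial_{b_1}\cdots\partial_{b_j}\{c_k(\phi,\eta;y_{1:k})-\bar c_m(\eta;y_{k-m+1:k})\}\big|\le C\varrho^m\Sigma^j.
\]
If $j\ge1$, then also $|\partial_{b_1}\cdots\partial_{b_j}c_k|\le C\Sigma^j$.
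\item[(iv)] There is a convex $\Lambda\in C^3(\mathbb B)$ with
\[
\|\e\bar c_m(\cdot\,;Y_{1:m})-\Lambda\|_{C^3(\mathbb B)}\le Cm^3\varrho^m.
\]
For any initial density, $n^{-1}\e\log Z_n\to\Lambda$ in $C^3(\mathbb B)$. In particular, $\ell=\Lambda\circ\eta$ and $\bar S=\nabla\Lambda\circ\eta$.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{appA}. Part (i), together with $\tau_0=0$ and $0\le\lambda_n\le1$, shows that $[\tau_n]$, $[\tau_n^+]$ and $H_n$ are tame. This holds however the parameter moves.

The next lemma, proved in Appendix \ref{appB}, solves the Poisson equation. Since the data need not be Markov, the solution depends on their past.

\begin{lemma}\label{poisson}
There are $\mathcal F_n$-measurable functions $v_n(z)\in\R^p$, stationary in $n$ and affine in $\tau$, such that
\begin{equation}\label{PE}
\e_n\big[v_{n+1}(z^+)\big]-v_n(z)=\nabla\Lambda(\eta)-\e_nH(z;Y_{n+1})
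\end{equation}
for every $\mathcal F_n$-measurable state $z$ for which $[\tau]$ has all moments. Simultaneously for all states,
\begin{equation}\label{vbound}
\begin{aligned}
|v_n(z)|&\le U_n(1+[\tau]),\\
|v_n(z)-v_n(\tilde z)|&\le U_n\big\{[\tau-\tilde\tau]+(1+[\tau])(\mathsf h(\phi,\tilde\phi)+|\eta-\tilde\eta|)\big\}.
\end{aligned}
\end{equation}
Moreover, if $|g(y,y')|\le CM(y')$, then $g(Y_{n-1},Y_n)-\e g(Y_0,Y_1)$ is the sum of a tame martingale difference and the increment of a tame sequence.
\end{lemma}

Apply \eqref{PE} at $z_n$ and define
\begin{equation}\label{xi}
V_n=v_n(z_n),\quad \xi_{n+1}=\varepsilon_{n+1}+v_{n+1}(z_n^+)-V_n,\quad r_{n+1}=V_{n+1}-v_{n+1}(z_n^+).
\end{equation}
These sequences are tame, and $\xi_n$ is a martingale difference. The states $z_{n+1}$ and $z_n^+$ have the same filter, and $[\tau_{n+1}-\tau_n^+]\le\gamma_{n+1}[\tau_n^+]$. Hence \eqref{vbound} gives
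\begin{equation}\label{decomp}
\varepsilon_n=\xi_n+V_{n-1}-V_n+r_n,\qquad |r_n|\le U_n\big(\gamma_n+|\theta_n-\theta_{n-1}|\big).
\end{equation}

\begin{lemma}\label{weights}
For any tame martingale differences $\xi_k$ and any tame sequences $V_k,U_k$, the sequence
\[
\gamma_n^{-1/2}\Big(\Big|\sum_{k=1}^nw_{n,k}(\xi_k+V_{k-1}-V_k)\Big|+\sum_{k=1}^nw_{n,k}\gamma_kU_k\Big)
\]
is tame.
\end{lemma}

\begin{proof}
Since $w_{n,k}=\lambda_kw_{n,k+1}$, the weights increase in $k$ to $w_{n,n}=\gamma_n$. Thus $\sum_kw_{n,k}^2\le\gamma_n$. For $r\ge2$, the inequalities of Burkholder and Minkowski bound the martingale sum in $L^r$ by $C_r\sqrt{\gamma_n}$. After summation by parts, the coefficients of $V_0,\dots,V_n$ have absolute values summing to $2\gamma_n$. Finally, $\sum_kw_{n,k}\gamma_k\le\sqrt{\gamma_n}\,(\sum_k\gamma_k^2)^{1/2}$.
\end{proof}

To use \eqref{decomp}, we need $\theta_n$ to move slowly. We therefore show that $S_n$ eventually stays where the M-step is Lipschitz. The argument applies to any sequence of parameters.

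\begin{lemma}\label{stable}
There is a deterministic compact convex set $\mathcal K\subset\mathcal S$, whose interior contains $\bar S(\Theta)$, such that almost surely $S_n\in\mathcal K$ for all large $n$. Furthermore,
\begin{equation}\label{lip}
|\bar\theta(S)-\bar\theta(S')|\le C|S-S'|\qquad(S\in\mathcal K,\ S'\in\R^p).
\end{equation}
\end{lemma}

\begin{proof}
Fix the observations. Let $\Pi$ be the probability measure on $x_{0:n}$ with density proportional to $\phi_0(x_0)\prod_{k=1}^nL_{\eta_{k-1}}(x_{k-1},x_k,Y_k)$. It factorizes as $\phi_n(x_n)\nu(dx_n)\prod_kB_k(x_k,dx_{k-1})$. Iterating \eqref{algo} therefore gives
\[
S_n=\sum_{k=1}^nw_{n,k}\int s(x_{k-1},x_k,Y_k)\,d\Pi.
\]
For $k\ge2$, consider the density of $(x_{k-1},x_k)$ given the other coordinates. By Assumption \ref{ass}(1), its logarithm has oscillation at most $C(M(Y_{k-1})+M(Y_k))$. Indeed, the factor containing $Y_{k+1}$, if present, involves $x_k$ only as its first argument. Since $\nu$ is a probability measure, this density is at least $e^{-C(M(Y_{k-1})+M(Y_k))}$. Thus, for $u\in\mathcal U$,
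\begin{equation}\label{sandwich}
|S_n|\le\sum_{k=1}^nw_{n,k}M(Y_k),\qquad \ip u{S_n}\ge\sum_{k=2}^nw_{n,k}g_u(Y_{k-1},Y_k),
\end{equation}
where
\[
g_u(y,y')=e^{-C(M(y)+M(y'))}\iint\ip u{s(x,x',y')}\,\nu(dx)\nu(dx').
\]
The mean $m_u=\e g_u(Y_0,Y_1)$ is positive. By the last part of Lemma \ref{poisson}, Lemma \ref{weights} and \eqref{steps}, the sums in \eqref{sandwich} converge almost surely to $\e M(Y_0)$ and $m_u$.

The same bounds, with a constant parameter and weights $1/n$, give $|\bar S(\theta)|\le\e M(Y_0)$ and $\ip u{\bar S(\theta)}\ge m_u$. We can therefore take
\[
\mathcal K=\{S:|S|\le2\e M(Y_0),\ \ip uS\ge m_u/2\text{ for all }u\in\mathcal U\}.
\]
The map $\bar\theta$ is Lipschitz on a compact neighborhood of $\mathcal K$ and bounded everywhere. This proves \eqref{lip}.
\end{proof}

\begin{lemma}\label{fluct}
The set $\mathcal I=\{N\}\cup\{k>N:S_{k-1}\notin\mathcal K\}$ is almost surely finite. We have $|r_k|\le\gamma_kU_k$ for $k\notin\mathcal I$, and
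\begin{equation}\label{ebound}
|e_n|\le\sqrt{\gamma_n}\,U_n+\gamma_n\sum_{k\in\mathcal I,\ k\le n}U_k.
\end{equation}
In particular, $e_n\to0$ and $\sum_n\gamma_n|e_n|^2<\infty$ almost surely.
\end{lemma}

\begin{proof}
Finiteness follows from Lemma \ref{stable}. For $k<N$ the parameter does not move. For $k>N$ outside $\mathcal I$, \eqref{lip} and \eqref{forward} give $|\theta_k-\theta_{k-1}|\le C\gamma_k(1+|H_k|)$. The bound on $r_k$ follows from \eqref{decomp}. Now apply Lemma \ref{weights}, and use $w_{n,k}\le\gamma_n$ for the terms $r_k$ with $k\in\mathcal I$. This proves \eqref{ebound}. The last assertions follow from \eqref{steps} and $\e\sum_n\gamma_n^2U_n^2<\infty$.
\end{proof}

A constrained M-step need not be differentiable, so we cannot expand $\ell\circ\bar\theta$ along \eqref{split}. We use the convexity of $\Lambda$ instead. Define
\[
T_n(\eta)=\Lambda(\eta_n)+\ip{\nabla\Lambda(\eta_n)}{\eta-\eta_n},\qquad G_n=\sum_{k=1}^nw_{n,k}T_{k-1}.
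\]
The affine function $G_n$ has slope $\hat S_n\in\mathcal K$, and $G_n\le\Lambda$ on $\mathbb B$. Set
\[
\hat\theta_n=\bar\theta(\hat S_n),\quad \hat\eta_n=\eta(\hat\theta_n),\quad
F_n=\max_{\theta\in\Theta}G_n(\eta(\theta))=G_n(\hat\eta_n),\quad \Delta_n=\ell(\hat\theta_n)-F_n\ge0.
\]
By \eqref{lip},
\begin{equation}\label{close}
|\theta_n-\hat\theta_n|\le C|e_n|\quad(n\ge N),\qquad |\hat\theta_{n+1}-\hat\theta_n|\le C\gamma_{n+1}.
\end{equation}

\begin{lemma}\label{ascent}
There is a constant $C_0$ such that, for $n\ge N$,
\begin{align}
F_{n+1}-F_n&\ge\gamma_{n+1}\Delta_n-C_0\gamma_{n+1}|e_n|^2,\label{up}\\
|\bar S(\hat\theta_n)-\hat S_n|^2&\le C_0\Delta_n,\label{resid}\\
|\Delta_{n+1}-\Delta_n|&\le C_0\gamma_{n+1}.\label{slow}
\end{align}
\end{lemma}

\begin{proof}
Since $G_{n+1}=(1-\gamma_{n+1})G_n+\gamma_{n+1}T_n$,
\[
F_{n+1}\ge G_{n+1}(\hat\eta_n)=(1-\gamma_{n+1})F_n+\gamma_{n+1}T_n(\hat\eta_n).
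\]
Taylor's formula and \eqref{close} give $T_n(\hat\eta_n)\ge\ell(\hat\theta_n)-C|e_n|^2$. This proves \eqref{up}.

The nonnegative function $\Lambda-G_n$ has value $\Delta_n$ and gradient $g=\bar S(\hat\theta_n)-\hat S_n$ at $\hat\eta_n$. Choose $C_1\ge2\e M(Y_0)$ that also bounds $\|\nabla^2\Lambda\|$ on $\mathbb B$. Then $\hat\eta_n-g/C_1\in\mathbb B$, and evaluating the function there gives $0\le\Delta_n-|g|^2/(2C_1)$. This proves \eqref{resid}.

Finally, $\sup_{\mathbb B}|G_{n+1}-G_n|\le C\gamma_{n+1}$. Together with \eqref{close}, this proves \eqref{slow}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
Fix an outcome for which Lemma \ref{fluct} holds.

(i) The sequence $F_n$ is bounded. By \eqref{up}, it converges to some $F_\infty$, and $\sum_n\gamma_{n+1}\Delta_n<\infty$. By \eqref{slow},
\[
|\Delta_{n+1}^2-\Delta_n^2|\le2C_0\gamma_{n+1}\Delta_n+C_0^2\gamma_{n+1}^2,
\]
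which is summable. Thus $\Delta_n$ converges, and its limit is zero because $\sum_n\gamma_n=\infty$. By \eqref{close}, $\ell(\theta_n)\to F_\infty$. Also,
\[
|S_n-\bar S(\theta_n)|^2\le C(\Delta_n+|e_n|^2)
\]
by \eqref{resid}, which gives both assertions about $S_n$. If $\theta_n\to\theta$ along a subsequence, then $S_n\to\bar S(\theta)\in\mathcal K$ along it. By \eqref{lip}, $\theta\in\mathcal E$.

(ii) By \eqref{close}, $\theta_{n+1}-\theta_n\to0$. This settles the case of finite $\mathcal E$.

In the analytic case, let $\mathsf N(\theta)$ be the normal cone of $\Theta$ at $\theta$. We apply the \L ojasiewicz inequality \cite[Theorem 3.1]{BDL} to the subanalytic function equal to $-\ell$ on $\Theta$ and $+\infty$ elsewhere. It states that near each $\theta'$ with $\nabla\ell(\theta')\in\mathsf N(\theta')$, there are $C$ and $\vartheta<1$ such that
\[
|\ell(\theta)-\ell(\theta')|^\vartheta\le C\operatorname{dist}(\nabla\ell(\theta),\mathsf N(\theta)),\qquad\theta\in\Theta.
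\]
The limit set of $\hat\theta_n$ is a compact set of such points, and $\ell=F_\infty$ on it. Since $\nabla\eta(\hat\theta_n)^\top\hat S_n\in\mathsf N(\hat\theta_n)$, a finite covering and \eqref{resid} give $|\ell(\hat\theta_n)-F_\infty|^\vartheta\le C\sqrt{\Delta_n}$ for large $n$. Here $C$ and $\vartheta$ depend on the outcome. We may increase $\vartheta$. As $a>2/3$, we can arrange that $1/2\le\vartheta<1$ and $a+\vartheta(2a-1)>1$.

Let $t_n=C_0\sum_{k\ge n}\gamma_{k+1}|e_k|^2$ and $u_n=F_\infty-F_n+t_n$. By \eqref{ebound}, $t_n=O(n^{1-2a+\kappa})$ for every $\kappa>0$, so $\sum_n\gamma_{n+1}t_n^\vartheta<\infty$. By \eqref{up}, $u_n-u_{n+1}\ge\gamma_{n+1}\Delta_n$, so $u_n$ decreases to zero. For large $n$ we also have $u_n^\vartheta\le C\sqrt{\Delta_n}+t_n^\vartheta$. Whenever $\sqrt{\Delta_n}>t_n^\vartheta$, concavity gives
\[
u_n^{1-\vartheta}-u_{n+1}^{1-\vartheta}\ge(1-\vartheta)u_n^{-\vartheta}\gamma_{n+1}\Delta_n\ge C^{-1}\gamma_{n+1}\sqrt{\Delta_n}.
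\]
Hence $\sum_n\gamma_{n+1}\sqrt{\Delta_n}<\infty$. Moreover, $\sum_n\gamma_{n+1}|e_n|<\infty$, because $3a/2>1$. Since
\[
|\hat S_{n+1}-\hat S_n|=\gamma_{n+1}|\bar S(\theta_n)-\hat S_n|\le C\gamma_{n+1}\big(\sqrt{\Delta_n}+|e_n|\big),
\]
the sequence $\hat S_n$ converges. So do $\hat\theta_n$ and $\theta_n$.
\end{proof}

\section{Proof of Theorem \ref{clt}}\label{proof2}

Write $x_n\preceq n^b$ if $|x_n|=O(n^{b+\kappa})$ for every $\kappa>0$. By Lemma \ref{fluct}, $e_n\preceq n^{-a/2}$ almost surely. Set
\[
\eta_*=\eta(\theta_*),\quad S_*=\bar S(\theta_*),\quad D=\nabla\eta(\theta_*)\in\R^{p\times d},\quad Q=\nabla^2\Lambda(\eta_*),\quad\Psi=\bar S\circ\bar\theta.
\]
Note that $D^\top S_*=0$. Let $\delta_n=S_n-S_*$ and $\hat\delta_n=\hat S_n-S_*$.

\begin{lemma}\label{local}
The maps $\bar\theta$ and $\Psi$ are $C^2$ near $S_*$, and $A=I-\nabla\Psi(S_*)$ satisfies
\begin{equation}\label{algebra}
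D^\top A=J\,\nabla\bar\theta(S_*).
\end{equation}
There are a norm $\|\cdot\|$ and constants $c,\epsilon\in(0,1)$, $C_2<\infty$, such that
\begin{equation}\label{contract}
\|\hat\delta_{n+1}\|\le(1-c\gamma_{n+1})\|\hat\delta_n\|+C_2\gamma_{n+1}|e_n|
\end{equation}
whenever $n\ge N$, $\gamma_{n+1}\le\epsilon$ and $\|\hat\delta_n\|\le\epsilon$.
\end{lemma}

\begin{proof}
Let $-J_c$ be the Hessian of $\ip{\eta(\cdot)}{S_*}$ at $\theta_*$. Differentiating $\ell=\Lambda\circ\eta$ twice gives $J_c=J+D^\top QD$. Since $Q$ is positive semidefinite, $J_c$ is positive definite. The implicit function theorem, applied to $\nabla\eta(\theta)^\top S=0$, and the continuity of $\bar\theta$ show that $\bar\theta$ is $C^2$ near $S_*$, with $\nabla\bar\theta(S_*)=J_c^{-1}D^\top$. Thus $A=I-QDJ_c^{-1}D^\top$, and \eqref{algebra} follows.

The nonzero eigenvalues of $QDJ_c^{-1}D^\top$ are eigenvalues of $I-J_c^{-1}J$, so the spectrum of $A$ lies in $(0,1]$. Lyapunov's equation then provides a Euclidean norm with $\|I-\gamma A\|\le1-2c\gamma$ for small $\gamma$. By \eqref{hat} and \eqref{close},
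\[
\hat\delta_{n+1}=(I-\gamma_{n+1}A)\hat\delta_n+\gamma_{n+1}O(|\hat\delta_n|^2+|e_n|)
\]
for small $\hat\delta_n$. This proves \eqref{contract}.
\end{proof}

On $\Omega_*$, Theorem \ref{conv} gives $\hat\delta_n\to0$, so \eqref{contract} holds eventually. Since $a<1$, we have $n^{-b}-(n+1)^{-b}=o(\gamma_{n+1}n^{-b})$ for every $b>0$. An induction in \eqref{contract} now gives $\hat\delta_n\preceq n^{-a/2}$. Therefore
\begin{equation}\label{rate}
|\delta_n|+|\theta_n-\theta_*|\preceq n^{-a/2}\qquad\text{almost surely on }\Omega_*.
\end{equation}

\begin{lemma}\label{score}
There are stationary ergodic martingale differences $\xi_k^*$, with all moments finite, such that for any initial density the sequence
\[
\nabla\ell_n(\theta_*)-D^\top\sum_{k=1}^n\xi_k^*
\]
is tame. Almost surely on $\Omega_*$, $\sum_{k=1}^n(\varepsilon_k-\xi_k^*)\preceq n^{1-a}$.
\end{lemma}

\begin{proof}
Iterate $z\mapsto z^+$ from $(1,0,\eta_*)$, starting at time $-m$. By Proposition \ref{filter}(i) and (ii), the runs started at $-m$ and $-m-1$ differ at time zero by $O(m\varrho^m)$ in every $L^r$, in the distances $\mathsf h$ and $[\cdot]$. The limit as $m\to\infty$ and its time shifts form a stationary adapted sequence $z_n^*=(\phi_n^*,\tau_n^*,\eta_*)$. It satisfies $z_{n+1}^*=(z_n^*)^+$, and $[\tau_n^*]$ is tame. By \eqref{PE},
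\[
\xi_{n+1}^*=H(z_n^*;Y_{n+1})-S_*+v_{n+1}(z_{n+1}^*)-v_n(z_n^*)
\]
defines stationary tame martingale differences. They are ergodic because $Y$ is mixing.

In the notation of Appendix \ref{appB}, $H(z_{k-1}^*;Y_k)=H^{(k)}(z_0^*;Y_{1:k})$, while
\[
\nabla\ell_n(\theta_*)=D^\top\sum_{k=1}^nH^{(k)}((\phi_0,0,\eta_*);Y_{1:k}).
\]
By Proposition \ref{filter}(iii) with $m=k$, the two values of $H^{(k)}$ differ by at most $C\varrho^k(1+[\tau_0^*])\sum_{i=1}^kM(Y_i)$. These bounds are summable in every $L^r$. Since $D^\top S_*=0$, the first assertion follows by telescoping.

For the second, let $d_n=\mathsf h(\phi_n,\phi_n^*)$ and $d_n'=[\tau_n-\tau_n^*]$, which are finite for $n\ge1$. Proposition \ref{filter}(ii) gives
\begin{align*}
d_{n+1}&\le\varrho d_n+U_{n+1}|\theta_n-\theta_*|,\\
d_{n+1}'&\le\varrho d_n'+U_{n+1}\big(d_n+|\theta_n-\theta_*|+\gamma_{n+1}\big).
\end{align*}
By \eqref{rate}, the $\mathcal F_n$-measurable variable $\chi_n=d_n+d_n'+|\theta_n-\theta_*|$ satisfies $\chi_n\preceq n^{-a/2}$ on $\Omega_*$. Comparing the definitions term by term, using Proposition \ref{filter}(ii), part (iii) with $k=1$, and \eqref{vbound}, gives
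\[
|\xi_{n+1}-\xi_{n+1}^*|\le U_{n+1}\chi_n.
\]
For $\kappa>0$, the martingale
\[
\sum_{k=1}^{n-1}(\xi_{k+1}-\xi_{k+1}^*)\mathbf 1\{\chi_k\le k^{-a/2+\kappa}\}
\]
therefore has $L^r$ norm $O(n^{(1-a)/2+\kappa})$ for every $r$. On $\Omega_*$ the indicators eventually equal one, so $\sum_{k\le n}(\xi_k-\xi_k^*)\preceq n^{(1-a)/2}$ there. Finally, $\sum_{k\le n}(\varepsilon_k-\xi_k)\preceq n^{1-a}$ by \eqref{decomp} and Lemma \ref{fluct}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
(i) It suffices to consider large $N$. Since $\hat S_N=\bar S(\theta_0)$, we have $\|\hat\delta_N\|\le\epsilon$ for $\theta_0$ near $\theta_*$. Choose $\epsilon'>0$ such that $C_2\epsilon'\le c\epsilon$ and $\mathcal K$ contains the closed $\epsilon'$-neighborhood of the convex hull of $\bar S(\Theta)$. Let $T=\inf\{n\ge N:|e_n|>\epsilon'\}$.

For $N\le k<T$ we have $S_k\in\mathcal K$. Thus, on $\{T=n\}$, the sum in \eqref{ebound} contains only $k=N$. Markov's inequality gives
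\[
\prob(T<\infty)\le C_r\sum_{n\ge N}\gamma_n^{r/2}\qquad\text{for every }r.
\]
On $\{T=\infty\}$, induction in \eqref{contract} gives $\|\hat\delta_n\|\le\epsilon$ for all $n\ge N$. Then \eqref{contract} and $e_n\to0$ imply $\hat\delta_n\to0$, so $\theta_n\to\theta_*$.

(ii) On $\Omega_*$, \eqref{split} gives, for large $k$,
\[
A\delta_k=\varepsilon_{k+1}+(k+1)^a(\delta_k-\delta_{k+1})+O(|\delta_k|^2).
\]
By \eqref{rate} and summation by parts, the partial sums of the last two terms are $\preceq n^{a/2}$ and $\preceq n^{1-a}$, respectively. By \eqref{algebra}, $J(\theta_k-\theta_*)=D^\top A\delta_k+O(|\delta_k|^2)$. Summing over $k$ and using Lemma \ref{score}, we obtain
\[
J\sum_{k=1}^n(\theta_k-\theta_*)-\nabla\ell_n(\theta_*)\preceq n^{\max(a/2,\,1-a)}.
\]
This is \eqref{expansion}.

(iii) Lemma \ref{score} gives $\Gamma=D^\top\e[\xi_1^*(\xi_1^*)^\top]D$ for every initial density. For stationary ergodic square-integrable martingale differences, the central limit theorem holds with the same limit conditionally on any event of positive probability \cite[Section 3.2]{HH}. The remainder in \eqref{expansion} is $o(n^{-1/2})$, so (iii) follows.

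(iv) To compute $\Gamma$, take the initial density to be the stationary density of the true model, held fixed as $\theta$ varies. Let
\[
R_n(\theta)=\prod_{k=1}^n\frac{L_{\eta(\theta)}}{L_{\eta_*}}(X_{k-1},X_k,Y_k).
\]
By hypothesis, the first and second derivatives of the factors at $\theta_*$ are martingale differences for the filtration of $(X,Y)$. They have all moments, so $\e\nabla^2R_n(\theta_*)=0$. Also,
\[
e^{\ell_n(\theta)-\ell_n(\theta_*)}=\e[R_n(\theta)\mid Y_{1:n}].
\]
For fixed observations, the derivatives of $R_n$ are bounded near $\theta_*$, so this identity can be differentiated twice. Taking expectations gives $\e[\nabla\ell_n\nabla\ell_n^\top]=-\e\nabla^2\ell_n$ at $\theta_*$. Divide by $n$ and apply Proposition \ref{filter}(iv).
\end{proof}

\section{Applications to Standard Models}\label{examples}

The requirement on $\bar\theta$ in Assumption \ref{ass}(3) holds if $\Theta$ is convex and $\ip{\eta(\cdot)}{S}$ has a negative definite Hessian on $\Theta$ for every $S\in\mathcal S$. Indeed, for $S,S'$ in a compact subset of $\mathcal S$, strong concavity and the optimality conditions at $\theta=\bar\theta(S)$ and $\theta'=\bar\theta(S')$ give
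\[
c|\theta'-\theta|^2\le\ip{\nabla\eta(\theta')^\top(S'-S)}{\theta'-\theta}.
\]

\subsection{Finite-State HMMs with Exponential Family Emissions}\label{finite}

Let $\mathsf X=\{1,\dots,m\}$ with $\nu$ uniform, and constrain the transition probabilities by $q_{ij}\ge q_{\min}\in(0,1/m)$. Let
\[
g_\theta(j,y)=\exp\{\ip{\alpha_j}{t(y)}-\psi(\alpha_j)\}
\]
be a minimal exponential family with respect to a measure on $\mathsf Y$. Let $(\alpha_1,\dots,\alpha_m)$ range over a compact convex set of interior natural parameters, and use affine coordinates for $\theta$.

The statistic $s$ consists of $\mathbf 1\{x=i,x'=j\}$, $\mathbf 1\{x'=j\}$ and $\mathbf 1\{x'=j\}t(y)$. The corresponding coordinates of $\eta$ are $\log q_{ij}$, $-\psi(\alpha_j)$ and $\alpha_j$, and $s_0=\log m$. Condition (1) holds with $M=C(1+|t|)$. Let $\mathcal U$ select the coordinates in the first two groups. The Hessian criterion then gives (3).

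Condition (2) holds, for example, when the data come from any model in this family. This covers Poisson emissions, and Gaussian emissions with unknown means and with separate or common unknown variances. The last case is the main example of \cite{C}.

\subsection{The Online Baum--Welch Algorithm}

Now let $\mathsf Y$ be finite as well, and let the data satisfy (2) and give each symbol positive probability. Parametrize the model by its transition and emission probabilities, all bounded below by a positive constant. Then $\Theta$ is a polytope. Assumption \ref{ass}(1) and (3) hold with $\mathcal U$ selecting all transition and emission counts.

Here $\Lambda(\eta)$ is the top Lyapunov exponent of a stationary product of positive matrices. By Ruelle's theorem \cite{R}, the top exponent of a continuous cocycle of strictly positive matrices over a compact base is a real analytic function of the cocycle. Hence $\ell$ is analytic near $\Theta$. By Theorem \ref{conv}(ii), for $\gamma_n=n^{-a}$ with $2/3<a\le1$, the parameters converge almost surely to a single EM fixed point. This requires neither identifiability nor the correct number of hidden states.

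\subsection{The Unconstrained M-Step}

In Section \ref{finite}, one may instead maximize over the whole open parameter set. The algorithm can then be undefined, for example if a symbol is absent during the burn-in. Exhaust the parameter set by compact convex sets $\Theta_j\subset\operatorname{int}\Theta_{j+1}$ of the above form. On the event that the unconstrained iterates exist and remain in $\Theta_j$, they coincide with the iterates constrained to $\Theta_{j+1}$.

Consequently, almost surely on the event that the unconstrained iterates remain in some compact set, $\ell(\theta_n)$ converges and $\nabla\ell(\theta_n)\to0$. This is the same type of stability condition as in the independent case \cite{CM}. It holds automatically on $\Omega_*$, so Theorem \ref{clt}(ii)--(iv) also apply to the unconstrained algorithm.

\section{Conclusion}

The auxiliary function of online EM is the sum of a slowly varying statistic and a small multiple of a tangent process for the filter. Solving the Poisson equation for the filter and its tangent gives almost sure convergence without blocks, and shows that averaging attains the accuracy of maximum likelihood.

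Our analysis uses the exact filter and uniform mixing of the hidden chain. It does not cover particle approximations, or unbounded state models such as the Gaussian autoregression. It also leaves open the behavior of the unconstrained algorithm when its iterates approach the boundary of the parameter set.

\appendix

\section{Proof of Proposition \ref{filter}}\label{appA}

By Assumption \ref{ass}(1), there is $K>0$ that bounds the oscillation of $\log L_\eta(\cdot,x',y)$ for all $\eta$ within distance $3$ of $\mathbb B$. Hence $B(x',dx)\ge e^{-K}\phi(x)\nu(dx)$. With $\varrho_0=1-e^{-K}$, this gives
\begin{equation}\label{doeblin}
[Bf]\le\varrho_0[f]
\end{equation}
for bounded $f$. We take $\varrho=\varrho_0^{1/4}$.

\emph{Proof of (i).} Apply \eqref{doeblin} and $|s|\le M$. Since $\phi\tau=0$, we have $\|\tau\|_\infty\le[\tau]$, which gives the bound on $H$.

\emph{Proof of (ii).} Write $\tilde\phi=\phi e^f$. We may assume that $f$ is bounded, and then $\|f\|_\infty\le[f]$. First let $\tilde\eta=\eta$, and let $B_t$ be the backward kernel for $\phi e^{tf}$. Then
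\[
\log(\tilde\phi^+/\phi^+)=\int_0^1B_tf\,dt+\text{constant},
\]
so $\mathsf h(\phi^+,\tilde\phi^+)\le\varrho_0\mathsf h(\phi,\tilde\phi)$. Replacing $\eta$ by $\tilde\eta$ changes $\log L$ by at most $M|\eta-\tilde\eta|$. This proves the first inequality.

For the second, write
\[
\tau^+-\tilde\tau^+=\tilde B(\tau-\tilde\tau)+(B-\tilde B)[s+\tau]+\text{constant}.
\]
The measure $\tilde B(x',\cdot)$ is an exponential tilt of $B(x',\cdot)$ by a function bounded by $\mathsf h(\phi,\tilde\phi)+M|\eta-\tilde\eta|$. Tilting by a function $g$ changes the mean of a function $F$ by at most $2\|F\|_\infty\|g\|_\infty$, since the derivative along the tilt is a covariance. Apply this to $F=s+\tau$, and use \eqref{doeblin} for the first term.

\emph{Proof of (iii).} At a common parameter, the definition of $K$ gives
\[
\mathsf h(\phi^+,\tilde\phi^+)\le2K,\qquad |c_1(\phi,\eta;y)-c_1(\tilde\phi,\eta;y)|\le\min\{K,\mathsf h(\phi,\tilde\phi)\}
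\]
for any two positive densities. By the contraction just proved, changing the initial density changes $c_m$ by at most $C\varrho_0^m$. Also, $c_k(\phi,\eta;y_{1:k})=c_m(\phi',\eta;y_{k-m+1:k})$, where $\phi'$ is the filter after $k-m$ steps. Thus
\begin{equation}\label{zero}
|c_k(\phi,\eta;y_{1:k})-\bar c_m(\eta;y_{k-m+1:k})|\le C\varrho_0^m
\end{equation}
for every $\phi$ and every $\eta$ within distance $3$ of $\mathbb B$.

Let $b_i=(f_i,\zeta_i)$ satisfy $|b_i|\le1$. Adding constants to the $f_i$ does not affect $c_k$, so we assume $\|f_i\|_\infty\le[f_i]$. Let $\Pi_k$ be the probability measure obtained by normalizing the integrand in \eqref{Z}. Then $\partial_{b_1}\cdots\partial_{b_j}\log Z_k$ is the joint cumulant under $\Pi_k$ of the variables
\[
f_i(x_0)+\sum_{l=1}^k\ip{\zeta_i}{s(x_{l-1},x_l,y_l)},\qquad i=1,\dots,j.
\]
Each is bounded by $\Sigma$. Hence the derivatives of $c_k$ and $\bar c_m$ of order $1\le j\le4$ are bounded by $C\Sigma^j$, at every $(\phi,\eta)$.

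We now interpolate between this bound and \eqref{zero}. For $1\le j\le3$ and $t\in[0,1]^j$, let $F(t)$ be the difference in \eqref{zero}, without the absolute value, evaluated at $(\phi e^{\sum t_if_i},\eta+\sum t_i\zeta_i)$. Its mixed difference quotient with step $h\le1$ equals the average of $\partial_1\cdots\partial_jF$ over $[0,h]^j$. Therefore
\[
|\partial_1\cdots\partial_jF(0)|\le Ch^{-j}\varrho_0^m+Ch\Sigma^{j+1}.
\]
The choice $h=\varrho_0^{m/4}/\Sigma$ gives the bound $C\varrho^m\Sigma^j$.

\emph{Proof of (iv).} We have $|c_k|\le CM(y_k)$, and (iii) justifies differentiation under expectations. By stationarity and (iii) with $k=m+1$,
\[
\|\e\bar c_{m+1}-\e\bar c_m\|_{C^3(\mathbb B)}\le Cm^3\varrho^m.
\]
This defines $\Lambda$ and gives the stated rate. Part (iii) with $m=k$ shows that $\e c_k\to\Lambda$ in $C^3(\mathbb B)$ for any initial density. The same then holds for the averages $n^{-1}\e\log Z_n$. Each $\log Z_n$ is convex in $\eta$, so $\Lambda$ is convex. \qed

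\section{Poisson Equations}\label{appB}

\begin{proof}[Proof of Lemma \ref{poisson}]
We begin with a consequence of mixing. If $g$ is a function of $(Y_i)_{i\ge n+l}$ bounded in norm by another such function $\bar g$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{mix}
|\e_ng-\e g|\le(2\beta_{n,l})^{1/2}\big(\e_n\bar g^2+\e\bar g^2\big)^{1/2}.
\end{equation}
The right side does not depend on $g$. For $r\ge2$, its $L^r$ norm is at most $C\beta(l)^{1/(2r)}\|\bar g\|_{L^{2r}}$.

For the last assertion of the lemma, set
\[
V_n^g=\sum_{k\ge1}\big(\e_ng(Y_{n+k-1},Y_{n+k})-\e g(Y_0,Y_1)\big).
\]
This is tame by \eqref{mix} and Assumption \ref{ass}(2). The tower property shows that $g(Y_{n-1},Y_n)-\e g(Y_0,Y_1)+V_n^g-V_{n-1}^g$ is a martingale difference.

To construct $v_n$, consider the terms of the Poisson series for the filter alone,
\[
a_{n,k}(\phi,\eta)=\e_nc_k(\phi,\eta;Y_{n+1:n+k})-\Lambda(\eta).
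\]
Let $m=\lceil k/2\rceil$, evaluate $\bar c_m$ at $Y_{n+k-m+1:n+k}$, and write
\[
a_{n,k}=\e_n(c_k-\bar c_m)+(\e_n\bar c_m-\e\bar c_m)+(\e\bar c_m-\Lambda).
\]
Take one or two derivatives in directions of size at most one. Proposition \ref{filter}(iii) allows differentiation under $\e_n$, and bounds the first term by
\[
C\varrho^m\,\e_n\Big(\sum_{i=1}^kM(Y_{n+i})\Big)^2.
\]
For the second term, apply \eqref{mix} with $l=k-m+1\ge k/2$ and $\bar g=C(\sum_{i=l}^kM(Y_{n+i}))^2$. The third is at most $Cm^3\varrho^m$, by Proposition \ref{filter}(iv). None of these bounds depends on $\phi$, $\eta$ or the directions, and their $L^r$ norms are summable in $k$. By multilinearity,
\begin{equation}\label{series}
\sum_{k\ge1}|\partial_{b_1}a_{n,k}|\le U_n|b_1|,\qquad
\sum_{k\ge1}|\partial_{b_1}\partial_{b_2}a_{n,k}|\le U_n|b_1||b_2|,
\end{equation}
simultaneously for all arguments.

Let $\mathbf e_i$ be the $i$th coordinate vector of $\R^p$. Define $H^{(k)}$ and $v_n$ coordinatewise by
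\[
H^{(k)}_i(z;y_{1:k})=\partial_{(\tau^i,\mathbf e_i)}c_k(\phi,\eta;y_{1:k}),\qquad
v_{n,i}(z)=\sum_{k\ge1}\partial_{(\tau^i,\mathbf e_i)}a_{n,k}(\phi,\eta),
\]
where $\tau^i$ is the $i$th coordinate of $\tau$. These formulas make sense for every bounded $\tau$ and are affine in $\tau$. The first inequality in \eqref{series} bounds $v_n$ and its dependence on $\tau$. Integrating the second along $(\phi^{1-t}\tilde\phi^t,(1-t)\eta+t\tilde\eta)$, with $\tau$ fixed, completes the proof of \eqref{vbound}.

It remains to verify \eqref{PE}. With $\Pi_k$ as in Appendix \ref{appA}, let
\[
W_k(z;y_{1:k})=\int\Big(\tau(x_0)+\sum_{l=1}^ks(x_{l-1},x_l,y_l)\Big)d\Pi_k.
\]
Then $H^{(k)}=W_k-W_{k-1}$. Since $W_0=\phi\tau=0$, we have $H^{(1)}=H$. For $k\ge1$, the conditional law of $x_0$ given $x_{1:k}$ under $\Pi_k$ is $B(x_1,\cdot)$. The law of $x_{1:k}$ is the corresponding path measure started from $\phi^+$. Therefore
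\[
W_k(z;y_{1:k})=H(z;y_1)+W_{k-1}(z^+;y_{2:k}),
\]
and so $H^{(k+1)}(z;y_{1:k+1})=H^{(k)}(z^+;y_{2:k+1})$ for $k\ge1$. By definition,
\[
v_n(z)=\sum_{k\ge1}\big(\e_nH^{(k)}(z;Y_{n+1:n+k})-\nabla\Lambda(\eta)\big).
\]
The first term is $\e_nH(z;Y_{n+1})-\nabla\Lambda(\eta)$. By the preceding identity, the tower property and \eqref{series}, the remaining terms sum to $\e_nv_{n+1}(z^+)$. This is \eqref{PE}.
\end{proof}

\end{document}
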